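# Sharp Approximation Exponents below the Whitney Dimension for Fixed-depth Transformers on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation theorems for neural networks on a $d$-dimensional manifold in $\mathbb R^D$ often begin by compressing the input to $m$ linear coordinates. Shi and Labate obtained bounds independent of $D$ in this way for single-head ReLU-transformers, with $m\ge 19872\,d$. We determine how small $m$ can be for the same architecture, with unrestricted weights and a fixed, sufficiently large depth. We consider $\beta$-Hölder functions on closed $C^k$ manifolds of bounded geometry, where $k\ge2$ and $0<\beta<k$. For $d<m<2d$ and $1\le p<\infty$, the worst-case $L^p$ error with $l$ tokens is, up to a logarithmic factor,

$$l^{-\beta/d}+l^{-\frac{k(m-d)}{p(2d-m)}} .$$

The constants do not depend on $D$. The lower bound requires the geometric bounds to be loose enough in terms of $d$ and $k$. The second term is the cost of separating the sheets of the compressed manifold where they cross. It persists for one fixed smooth target, even when the compression is chosen for that target. Consequently, the least $m$ that preserves the rate $l^{-\beta/d}$ is $d+\lceil \beta pd/(kd+\beta p)\rceil$ for finite $p$, and $2d+1$ for uniform approximation.

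**Keywords:** approximation theory; dimension reduction; lower bounds; manifold learning; self-intersections; transformer networks.

## 1. Introduction

In the transformer model of Shi and Labate [1], an input $x\in\mathbb R^D$ enters the network only through a vector $Ux\in\mathbb R^m$. For inputs on a $d$-dimensional manifold $\mathcal M$, they take $U$ to be nearly isometric on $\mathcal M$. They then approximate $\beta$-Hölder functions, $\beta\le1$, with uniform error $Cl^{-\beta/m}$, where $l$ is the number of tokens and $C$ is independent of $D$. Their value of $m$ is an effective dimension $d_e$, which is at least $19872\,d$ under their hypotheses. This suggests the following question.

*How many linear coordinates must the embedding layer keep in order to approximate at the intrinsic rate, and what rate is possible with fewer?*

We answer it for networks of fixed, sufficiently large depth with unrestricted weights. Let $k\ge2$ and $0<\beta<k$. Let $\mathcal M$ range over closed $C^k$ manifolds with given bounds on reach, volume and chart derivatives, loose enough in terms of $d$ and $k$. For $d<m<2d$ and $1\le p<\infty$, Theorem 1 shows that the worst-case $L^p$ error lies between $c(l\log l)^{-\sigma}$ and $Cl^{-\sigma}$, where

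$$\sigma=\min\Big\{\frac\beta d,\ \frac{k(m-d)}{p(2d-m)}\Big\}. \tag{1}$$

The theorem also gives the exponent for all other $m$ and for $p=\infty$. When $k=2$, only reach and volume are constrained, as in [1].

### 1.1. Why the compression dimension matters

The matrix $U$ has $mD$ entries, and it is the only part of the network whose size grows with $D$. Information that it discards cannot be recovered later. Once $m>d$, a typical $U$ discards almost nothing: it is injective off a null subset of $\mathcal M$. Formula (1) shows that this does not suffice to preserve the approximation rate.

### 1.2. Literature review

Rates governed by the intrinsic dimension are known for fully-connected networks [2,3], for multi-head ReLU-transformers [4] and for softmax transformers [5]. The $D$-independent constants in [1,6] come from the manifold embedding theorem of [7]. Lower bounds on the dimension of low-distortion embeddings are given in [8]. They do not answer our question, because $U$ may depend on the target and need not be injective.

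Whitney's theorem [9] provides embeddings when $m\ge2d+1$, and Hunt and Kaloshin [10] studied the regularity of their inverses for more general sets. Schroer, Sauer, Ott and Yorke [11] proposed that $m>d$ suffices for prediction outside a small set. Almost sure injectivity was proved in [12], and pointwise Hölder and Lipschitz bounds for the inverse in [13,14]. The last two papers are the closest work in the range $d<m\le2d$. They do not estimate the size of a network that inverts the compression. Our Lemma 2 is a quantitative form of the pointwise Lipschitz property of [14], proved by the covering argument usual in that literature.

Lower bounds based on VC dimension appear in [15], and for $L^p$ norms in [16]. We use the sign-counting method of [17]. Implementing arithmetic by attention blocks follows an idea used in [1,4,18].

### 1.3. Relationship between self-intersections and approximation rates

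The following heuristic explains (1). In $\mathbb R^m$, two $d$-dimensional sheets cross along a set of dimension $2d-m$. With $l$ tokens one can cover this set by patches of diameter $h=l^{-1/(2d-m)}$. On each patch, a polynomial locates a $C^k$ sheet to within $h^k$. The points that still cannot be assigned to a sheet have volume $h^{k(m-d)}$, and the error at those points is of order one.

For $m=d+1$ the resulting exponent is $k/(p(d-1))$. Petersen and Voigtlaender [19] found this exponent for functions on $\mathbb R^d$ that jump across a $C^k$ hypersurface. Here the target is smooth, and the discontinuity is created by the compression. The network can move the discontinuity by changing $U$, so a lower bound must handle every $U$ at once.

### 1.4. Contributions

- *A lower bound for all linear compressions.* For $d<m<2d$, we construct a $C^k$ sphere on which a fixed smooth function is hard to approximate from any $m$ linear coordinates. The construction applies to any prescribed sequence of classes of continuous functions with given VC dimensions (Theorem 2).
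- *A construction with the same exponent.* For $\beta<k$, the exponent is attained with one head, embedding dimension 5, bounded depth and constants independent of $D$ (Theorem 1). The weights are not bounded.
- *The least compression dimension.* Under the hypotheses above, we find it exactly for every $p$ (Corollary 1). In mean square it is $d+1$ or $d+2$.

Section 2 fixes the definitions. Section 3 states the results, and Sections 3.1–3.3 prove them.

## 2. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $B(x,s)$ for open balls, and $\varrho(u)=\max\{u,0\}$. Norms in $L^p(\mathcal M)$ refer to the Riemannian volume. Positive constants $c,C$ may depend on $d,k,m,\beta,p$ and on the parameters $\tau,V_0,\Lambda$ below. They never depend on $D$, the particular manifold, the target or the network size. For a class $\mathcal G$ of real functions, $\operatorname{VCdim}\mathcal G$ is the VC dimension of the sets $\{T>0\}$, $T\in\mathcal G$.

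Let $\mathcal M\subset\mathbb R^D$ be a closed (compact, without boundary) $d$-dimensional $C^2$ submanifold of reach at least $\tau$, and put $r_0=\tau/8$. We use the following standard facts [20,21]. After identifying the tangent plane at $x$ isometrically with $\mathbb R^d$, the orthogonal projection onto it has a local inverse $\psi_x:B(0,r_0)\to\mathcal M$ with $\psi_x(0)=x$. It satisfies

$$|t-t'|\le|\psi_x(t)-\psi_x(t')|\le2|t-t'|,\qquad \|\nabla^2\psi_x\|\le C,$$

and $\mathcal M\cap B(x,s)\subset\psi_x(B(0,s))$ for $s\le r_0$. In particular, $\operatorname{vol}(\mathcal M\cap B(x,s))\ge cs^d$ for $s\le1$.

**Definition 1** (Manifold class). For an integer $k\ge2$, the class $\mathfrak M=\mathfrak M(d,k,\tau,V_0,\Lambda)$ consists of the closed $d$-dimensional $C^k$ submanifolds, of any $\mathbb R^D$, with reach at least $\tau$, volume at most $V_0$, and $\|\nabla^j\psi_x\|\le\Lambda$ for all $x$ and $3\le j\le k$.

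The last condition is empty for $k=2$. Every $\mathcal M\in\mathfrak M$ has an $s$-net with at most $Cs^{-d}$ points, for $0<s\le1$.

**Definition 2** (Hölder ball). Write $\beta=n+\alpha$ with $n$ an integer and $0<\alpha\le1$. The set $\mathcal H(\beta,\mathcal M)$ consists of the functions $f$ such that, for every $x$, the derivatives of $f\circ\psi_x$ of orders $0,\dots,n$ are bounded by 1, and the derivative of order $n$ is $\alpha$-Hölder with constant 1.

Such functions satisfy

$$|f(x)-f(x')|\le C\min\{1,|x-x'|\}^{b},\qquad b=\min\{\beta,1\}. \tag{2}$$

For $\beta\le1$, Definition 2 is equivalent up to constants to the usual Hölder or Lipschitz condition in the Euclidean distance.

**Definition 3** (Transformer class, following [1]). A transformer with compression dimension $m$, depth $L$ and $l$ tokens, where $m$ divides $l$, is a function

$$T(x)=\mathcal D\circ B_L\circ\dots\circ B_1(E(x)+P).$$

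Its parts are as follows.

- The first row of $E(x)\in\mathbb R^{5\times l}$ consists of $l/m$ copies of $(Ux)^\top$, where $U\in\mathbb R^{m\times D}$. The other rows are zero.
- The positional encoding $P\in\mathbb R^{5\times l}$ is arbitrary.
- Each block sends $H$ to $H'+\mathrm{FFN}(H')$, where $H'=H+VH\varrho((KH)^\top QH)$.
- The map $\mathrm{FFN}(h)=A_3\varrho(A_2\varrho(A_1h+b_1)+b_2)+b_3$ acts on each column, with the same weights and biases for all columns. All matrices in a block are $5\times5$.
- The decoder $\mathcal D$ sums the first row.

We write $\mathcal T(m,L,l)$ for the class of these networks with at most $l$ tokens. All weights are arbitrary real numbers.

**Definition 4** (Worst-case error). For $l\ge m$, set

$$\mathcal E_p(m,L,l)=\sup_{\mathcal M\in\mathfrak M}\ \sup_{f\in\mathcal H(\beta,\mathcal M)}\ \inf_{T\in\mathcal T(m,L,l)}\|T-f\|_{L^p(\mathcal M)} .$$

The first supremum includes all ambient dimensions, and $U$ may depend on $\mathcal M$, $f$ and $l$.

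## 3. Results

**Theorem 1.** *Let $d,m\ge1$ and $k\ge2$ be integers, and let $0<\beta<k$ and $1\le p\le\infty$. Put*

$$\sigma=\begin{cases}0, & m\le d,\ \text{ or }\ m\le2d \text{ and } p=\infty,\\[2pt] \min\Big\{\dfrac\beta d,\dfrac{k(m-d)}{p(2d-m)}\Big\}, & d<m<2d \text{ and } p<\infty,\\[6pt] \beta/d, & m>2d,\ \text{ or }\ m=2d\text{ and }p<\infty .\end{cases}$$

*(i) There is $L_0=L_0(d,k,m)$ such that $\mathcal E_p(m,L,l)\le Cl^{-\sigma}$ for all $L\ge L_0$ and $l\ge m$.*

*(ii) Suppose that $\tau$ is small enough and $V_0,\Lambda$ are large enough in terms of $d$ and $k$. Then, for all $L\ge1$ and $l\ge m$,*

$$\mathcal E_p(m,L,l)\ge c\,\big[(L+l)\,L\,(L+\log l)\big]^{-\sigma}.$$

*This remains true if $\mathfrak M$ is restricted to $C^\infty$ embedded spheres.*

Solving $\sigma=\beta/d$ for $m$ gives the following consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1(ii), the least $m$ for which $\mathcal E_p(m,L,l)=O(l^{-\beta/d})$ at some fixed depth $L$ is*

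$$m^*=d+\Big\lceil\frac{\beta pd}{kd+\beta p}\Big\rceil\quad(p<\infty),\qquad m^*=2d+1\quad(p=\infty).$$

*For $p=2$, it equals $d+1$ if $2\beta(d-1)\le kd$, and $d+2$ otherwise.*

The main part of the lower bound does not depend on the architecture. Call a class of continuous functions on $\mathbb R^{m+1}$ *compressive* if each member has the form $x\mapsto g(Ux)$ with $U\in\mathbb R^{m\times(m+1)}$. Both $g$ and $U$ may vary within the class.

**Theorem 2.** *Let $d<m<2d$ and $k\ge2$, and let $\tau,V_0,\Lambda$ be as in Theorem 1(ii). There is $f\in C_c^\infty(\mathbb R^{m+1})$ with the following property. For every sequence $(\mathcal G_N)_{N\ge2}$ of compressive classes with $\operatorname{VCdim}\mathcal G_N\le N$, there is an embedded $C^k$ sphere $\mathcal M\subset\mathbb R^{m+1}$ in $\mathfrak M$ such that*

$$\operatorname{vol}\{x\in\mathcal M:|T(x)-f(x)|\ge1\}\ \ge\ c\,N^{-\frac{k(m-d)}{2d-m}}(\log N)^{-2(m-d)} \tag{3}$$

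*for all $N\ge2$ and all $T\in\mathcal G_N$. If only one value of $N$ is considered, then $\mathcal M$ can be taken $C^\infty$ and the logarithm can be omitted.*

**Remark 1.** For $k=2$, $\beta\le1$ and $m=2d+1$, Theorem 1(i) improves the uniform rate $l^{-\beta/d_e}$ of [1] to $l^{-\beta/d}$, and the depth from order $l$ to a constant. Unlike [1], we do not compute the constants. This case rests on familiar embedding ideas. The main content of Theorem 1 is the range $d<m\le2d$.

**Remark 2.** The examples can be placed in the unit cube. For large $J$, the isometry $x\mapsto\frac12\mathbf 1+J^{-1/2}(x,\dots,x)$, with $J$ copies of $x$, maps them into it. This affine map is absorbed by $U$ and $P$.

**Example 1.** Take Lipschitz targets on 10-dimensional manifolds with bounds on reach and volume only, so that $\beta=1$ and $k=2$. Corollary 1 gives:

| $p$ | $2$ | $4$ | $20$ | $180<p<\infty$ | $\infty$ |
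|---|---|---|---|---|---|
| $m^*$ | 11 | 12 | 15 | 20 | 21 |

With $m=11$, the exponent is $1/10$ in $L^2$ but only $1/90$ in $L^{20}$.

### 3.1. Proof of Theorem 1(i)

The proof has three stages.

1. *Compression.* We choose a random $U$ whose inverse on $\mathcal M$ is badly conditioned only on a small set.
2. *Graded patches.* We cover $\mathcal M$ by polynomial patches that become smaller near that set.
3. *Realization.* A transformer selects a patch consistent with $Ux$ and locates the input on it.

**Lemma 1.** *Let $\mathcal M\in\mathfrak M$, $x\in\mathcal M$ and $0<s\le\min\{1,r_0/4\}$. The set of unit secants*

$$\Sigma(x,s)=\Big\{\frac{x_2-x_1}{|x_2-x_1|}:\ x_1\ne x_2\in\mathcal M,\ |x_1-x|<s\Big\}$$

*has a $Cs$-net with at most $Cs^{-d}$ points.*

**Proof.** Suppose first that $|x_2-x|\ge r_0/2$. Replace $x_1$ by $x$, and $x_2$ by the nearest point of an $s$-net of $\mathcal M$. This moves the unit secant by at most $Cs$ and leaves $Cs^{-d}$ possibilities.

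Otherwise, write $x_1=\psi_x(t)$ and $x_2=\psi_x(t+\rho e)$, with $|t|<s$, $0<\rho<3r_0/4$ and $|e|=1$. Then

$$\frac{x_2-x_1}{\rho}=\int_0^1\nabla\psi_x(t+\theta\rho e)\,e\,d\theta .$$

This vector has norm at least 1 and is $C$-Lipschitz in $(t,\rho,e)$. The parameter set is covered by $Cs^{-1}s^{-(d-1)}$ sets of diameter $Cs$. ∎

For a matrix $U$, define

$$\mu(x)=\min\Big\{1,\ \inf_{x_1\ne x_2\in\mathcal M}\Big(|x-x_1|+\frac{|U(x_2-x_1)|}{|x_2-x_1|}\Big)\Big\}.$$

This function is 1-Lipschitz in $x$ and continuous in $U$. Taking $x_1=x$ gives

$$|U(x-x')|\ge\mu(x)\,|x-x'|\qquad(x,x'\in\mathcal M). \tag{4}$$

**Lemma 2.** *Let $m>d$ and $\mathcal M\in\mathfrak M$. There is a random $U\in\mathbb R^{m\times D}$ with $\|U\|\le C$ such that, for $x\in\mathcal M$ and $0<s\le1$,*

$$\mathbb P(\mu(x)\le s)\le Cs^{m-d},\qquad \mathbb P\big(\min_{\mathcal M}\mu\le s\big)\le Cs^{m-2d}.$$

**Proof.** Apply Lemma 1 with a small fixed $s$ at each point of an $s/2$-net of $\mathcal M$. This gives at most $C$ vectors such that every unit secant is within $1/2$ of one of them. Let $F$ be their span. Every unit secant has a projection onto $F$ of norm at least $1/2$.

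Let $U$ be the orthogonal projection onto $F$ followed by an $m\times\dim F$ matrix whose entries, in an orthonormal basis, are independent and uniform on $[-1,1]$. Then $\|U\|\le C$. For a unit secant $e$, the coordinates of $Ue$ are independent and have densities at most $C$. Hence $\mathbb P(|Ue|\le s)\le Cs^m$.

We may assume that $s$ is small. If $\mu(x)\le s$, then $|Ue|<2s$ for some $e\in\Sigma(x,2s)$. So $|Ue'|\le Cs$ for some point $e'$ of the net in Lemma 1, and a union bound gives the first estimate. The second follows from the first by a union bound over an $s$-net of $\mathcal M$, since $\mu$ is 1-Lipschitz. ∎

**Lemma 3.** *Let $p<\infty$, and fix a real number $\gamma$ with $0<\gamma<d$ and $\gamma\le m-d$. Let $\mathcal M\in\mathfrak M$, $f\in\mathcal H(\beta,\mathcal M)$ and $N\ge C$. There are a matrix $U$, a function $\Delta$ on $\mathcal M$ with*

$$\|\Delta\|_{L^p(\mathcal M)}\le C\big(N^{-\beta/d}+N^{-\frac{k\gamma}{p(d-\gamma)}}\big),$$

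*and at most $CN$ triples $(q_j,g_j,\delta_j)$ with the following properties.*

*(a) The maps $q_j:[-1,1]^d\to\mathbb R^m$ and $g_j:[-1,1]^d\to\mathbb R$ are polynomials of degree less than $k$, and $g_j$ is $C$-Lipschitz.*

*(b) For every $x\in\mathcal M$, some pair $(j,t)$ satisfies $|q_j(t)-Ux|\le\delta_j$.*

*(c) Every such pair satisfies $|g_j(t)-f(x)|\le\Delta(x)$.*

**Proof.** Let $U$ be as in Lemma 2. Then $\mathbb P(\mu(x)\le s)\le Cs^\gamma$ for all $s>0$.

**Step 1: Choose the patch sizes.** Put $h_0=N^{-1/d}$ and $h_*=N^{-1/(d-\gamma)}\le h_0$. With $b$ as in (2), we have $kb>\beta$. Choose $\theta\in(0,1)$ with $\theta kb>\beta$, and set $A=1-\theta(d-\gamma)/d$. Then $\gamma/d<A<1$ and $h_*^{1-A}=h_0^\theta$. Define

$$\omega(s)=\min\big\{h_0,\ h_*\max\{1,s/h_*\}^A\big\},\qquad h(x)=\frac{\omega(\mu(x))}{4\sqrt d}.$$

The function $\omega$ is nondecreasing and 1-Lipschitz, so $h$ has Lipschitz constant at most $1/(4\sqrt d)$.

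Take a maximal family of points $x_j\in\mathcal M$ such that the balls $B(x_j,h_j/8)$ are disjoint, where $h_j=h(x_j)$. Every $x\in\mathcal M$ satisfies $|x-x_j|<(h(x)+h_j)/8$ for some $j$, and hence $|x-x_j|<h_j$. The $j$th ball meets $\mathcal M$ in volume at least $ch_j^d$, and $h\le2h_j$ there. The number of points is therefore at most $C\int_{\mathcal M}h^{-d}$. Since $Ad>\gamma$,

$$\mathbb E\,h(x)^{-d}\le Ch_0^{-d}+Ch_*^{-d}\sum_{i\ge0}(2^ih_*)^\gamma\,2^{-iAd}\le CN. \tag{5}$$

**Step 2: Define the patches.** Let $q_j$ be the Taylor polynomial at 0, of degree $k-1$, of $t\mapsto U\psi_{x_j}(h_jt)$. Let $g_j$ be that of degree $\lceil\beta\rceil-1$ of $t\mapsto f(\psi_{x_j}(h_jt))$. On $[-1,1]^d$ the remainders are at most $\delta_j:=Ch_j^k$ and $Ch_0^\beta$, respectively. This gives (a) and (b).

Suppose that $|q_j(t)-Ux|\le\delta_j$, and put $x'=\psi_{x_j}(h_jt)$. Then $|U(x-x')|\le2\delta_j$. Also $|x'-x_j|\le2\sqrt d\,h_j$, so $h_j\le2h(x')$. With $s=\max\{\mu(x),\mu(x')\}$, inequality (4) gives $s|x-x'|\le C\omega(s)^k$. By (2), property (c) holds with

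$$\Delta(x)=C\big(h_0^\beta+W(x)\big),\qquad W(x)=\sup_{s\in(0,1],\ s\ge\mu(x)}\min\{1,\omega(s)^k/s\}^b .$$

**Step 3: Estimate the error.** Put $a=bp$. Rounding $s$ up to a power of 2 gives

$$\mathbb E\,W(x)^p\le C\sum_{s\in\{1,\,1/2,\,1/4,\dots\}}s^\gamma\min\{1,\omega(s)^k/s\}^{a}. \tag{6}$$

If $a\le\gamma$, use $\omega\le h_0$. The terms with $s\le h_0^k$ sum to at most $Ch_0^{ka}$. Each of the remaining $O(\log N)$ terms is at most $h_0^{ka}$. Since $ka>\beta p$, the sum is at most $Ch_0^{\beta p}$.

If $a>\gamma$, consider first the terms with $s\le h_*$. There $\omega(s)=h_*$, and the terms decay geometrically on both sides of $s=h_*^k$. Their sum is at most $Ch_*^{k\gamma}$. Each of the remaining $O(\log N)$ terms is at most $s^{\gamma-a}(h_*^{1-A}s^A)^{ka}$. This expression is monotone in $s$, so it is bounded by the larger of its values at $s=h_*$ and $s=1$. These values are

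$$h_*^{\gamma+(k-1)a}\qquad\text{and}\qquad h_0^{\theta ka}.$$

The strict inequalities $\gamma+(k-1)a>k\gamma$ and $\theta ka>\beta p$ absorb the logarithm.

In both cases, (6) is at most $C(h_0^{\beta p}+h_*^{k\gamma})$. Integrate this bound and (5) over $\mathcal M$. By Markov's inequality, some $U$ satisfies both integrated bounds up to a factor 3. ∎

We now describe the computations needed from the transformer. A *program* runs on $n$ processors, each with $R$ real registers. Initially the first $m$ registers of each processor hold $y=Ux$. The others hold constants, which may depend on the processor.

An instruction specifies a source register, a target register and a real number $\lambda$, and all processors execute it simultaneously. Let $v_j$ be the content of the source register in processor $j$. The instruction adds to the target register $\lambda$ times one of

$$1,\qquad v_j,\qquad\varrho(v_j),\qquad v_j^2,\qquad\sum_{j'<j}v_{j'},\qquad\sum_{j'=1}^nv_{j'} .$$

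The output is the sum of a designated register over all processors. Products are available through $4vv'=(v+v')^2-(v-v')^2$.

**Lemma 4.** *If $m$ divides $R$, then a program with $I$ instructions is computed exactly, on any compact set of inputs, by a network in $\mathcal T(m,C(I+1),nR)$. Here $C$ is an absolute constant.*

**Proof.** Token $i=(j-1)R+r$ represents register $r$ of processor $j$. Its column is $(z_i,u_i,r_i,i,1)^\top$, where $r_i=r$, the entry $u_i$ is the content of the register, and $z_i$ is scratch space. The last three rows come from $P$ and never change. Either half of a block can be switched off by zero weights. At each stage, let $B$ bound all entries over the compact set of inputs.

*Attention operations.* For a key token $i'$ and a query token $i$, choose $K$ and $Q$ to produce the vectors $(1,\kappa-i'+\epsilon u_{i'},0,0,0)$ and $(i,1,0,0,0)$. With a suitable $V$, one block adds to $z_i$ any fixed multiple of

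$$S_i(\kappa,\epsilon)=\sum_{i'}u_{i'}\,\varrho(i-i'+\kappa+\epsilon u_{i'}).$$

Let $\kappa$ be an integer, let $|\epsilon|\le1/(2B)$, and set $u_{i'}=0$ outside the token range. Then

$$S_i(\kappa+1,0)-S_i(\kappa,0)=\sum_{i'\le i+\kappa}u_{i'},$$

$$S_i(\kappa+\tfrac12,\epsilon)-S_i(\kappa-\tfrac12,\epsilon)=\sum_{i'<i+\kappa}u_{i'}+\tfrac12u_{i+\kappa}+\epsilon u_{i+\kappa}^2 .$$

Taking differences, at most four blocks add to $z_i$ any multiple of $\sum_{i'\le i+\kappa}u_{i'}$, of $u_{i+\kappa}$, or of $u_{i+\kappa}^2$.

*Feed-forward operations.* Let $w$ denote either $z$ or $u$, and fix an interval $[r_-,r_+]$ of register indices. The first hidden layer computes $\varrho(\pm w)$, $\varrho(r-r_+)$ and $\varrho(r_--r)$. The second computes $\varrho(\pm w)$ again, together with

$$\varrho\big(\varrho(\pm w)-B\varrho(r-r_+)-B\varrho(r_--r)\big)=\mathbf 1_{[r_-,r_+]}(r)\,\varrho(\pm w).$$

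Each layer uses four units. Thus one FFN adds any linear combination of $\varrho(w)$ and $\varrho(-w)$ to $u$ on the chosen registers. It can also subtract $w$ from its own row at every token.

*Simulation.* The constants are placed in the second row of $P$. A first FFN copies $z$ into registers $1,\dots,m$ and clears $z$.

Consider an instruction with source $r'$ and target $r$. For the first four types, load $1$, $u_{i+r'-r}$ or $u_{i+r'-r}^2$ into $z_i$, using an FFN bias for the constant. For the last two types, subtract $\sum_{i'\le i+\kappa}u_{i'}$ from $z_i$, double register $r'$, add the new partial sum to $z_i$, and halve register $r'$. This leaves in $z_i$ the partial sum of register $r'$ alone. Take $\kappa=-r$ for the sum over earlier processors, and $\kappa=nR$ for the full sum. In every case, one more FFN writes the result to register $r$ and clears $z$.

At the end, erase all registers except the output and copy $u$ to $z$. The decoder returns the required sum. ∎

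**Proof of Theorem 1(i).** If $\sigma=0$ or $l\le C$, take $T=0$. Otherwise, it suffices to obtain error $CN^{-\sigma}$ with at most $CN$ processors, using a number of registers and instructions that depends only on $d,k,m$.

**Case 1: $p<\infty$.** If $m<2d$, apply Lemma 3 with $\gamma=m-d$. If $m\ge2d$, apply it with $\gamma<d$ so close to $d$ that $k\gamma/(p(d-\gamma))\ge\beta/d$. In both cases $\|\Delta\|_{L^p}\le CN^{-\sigma}$. By repeating triples, assume that their number is $n=J^d$ with $N\le n\le CN$. Processor $j$ stores the $j$th triple and the $j$th element of $\{0,\dots,J-1\}^d$.

Temporarily allow the additional operation $v\mapsto\mathbf 1_{\{v>0\}}$. Consider the statement

$$\text{there is }t\in t_0+[0,\rho]^d\text{ with }|q(t)-y|^2\le\delta^2, \tag{7}$$

where $q$ has degree less than $k$. By the Tarski–Seidenberg theorem [22], it is equivalent to a Boolean combination of polynomial inequalities in $t_0,\rho,y,\delta$ and the coefficients of $q$. This combination depends only on $d,k,m$. A processor can therefore evaluate (7) in a bounded number of steps.

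Each processor first tests (7) for its own patch on $[-1,1]^d$, obtaining a bit $\chi_j$. By Lemma 3(b), some bit equals 1. The quantity $\varrho(\chi_j-\sum_{j'<j}\chi_{j'})$ equals 1 at the first such processor and 0 elsewhere. Multiplying the stored data by it and taking full sums gives every processor the selected triple $(q,g,\delta)$.

Next, divide the current cube into $J^d$ closed subcubes. Each processor tests (7) on one of them, and the first successful subcube is selected and distributed in the same way. After $k$ rounds, the cube has side $2J^{-k}\le2N^{-\beta/d}$ and still contains a solution of (7). Evaluate $g$ at its corner $t_0$, truncate to $[-1,1]$, and average over the processors. By Lemma 3(a) and (c), the error is at most $\Delta(x)+CN^{-\beta/d}$.

Finally, replace $\mathbf 1_{\{v>0\}}$ by $\varrho(\Gamma v)-\varrho(\Gamma v-1)$. For each fixed $x$, only finitely many numbers are tested. The computation is unchanged once $\Gamma$ exceeds the reciprocals of the positive ones. The output lies in $[-1,1]$ for every $\Gamma$. By dominated convergence, a large $\Gamma$ gives $L^p$ error at most $CN^{-\sigma}$, and Lemma 4 applies.

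**Case 2: $p=\infty$ and $m>2d$.** By Lemma 2, choose $U$ with $\min\mu\ge c$. Let $x_1,\dots,x_n$ be an $h$-net, where $h=N^{-1/d}$ and $n\le CN$.

By (4), the matrix $U\nabla\psi_{x_j}(0)$ has a left inverse $G_j$ of norm at most $C$. The map $\Theta_j(t)=G_jU(\psi_{x_j}(t)-x_j)$ has $C^k$ norm at most $C$, and its derivative at 0 is the identity. So it has a local inverse on a ball of radius $c$, again with $C^k$ norm at most $C$. Compose the Taylor polynomial of $f\circ\psi_{x_j}\circ\Theta_j^{-1}$ with $y\mapsto G_j(y-Ux_j)$. This gives a polynomial $g_j$ of degree less than $k$ such that

$$|g_j(Ux)-f(x)|\le C|x-x_j|^\beta\qquad\text{when }|x-x_j|\le c .$$

Put

$$\phi_j(y)=\varrho\Big(2-\frac{|y-Ux_j|^2}{\|U\|^2h^2}\Big),\qquad w_j=\min\Big\{1,\sum_{j'\le j}\phi_{j'}\Big\}-\min\Big\{1,\sum_{j'<j}\phi_{j'}\Big\}.$$

On $U(\mathcal M)$ we have $\sum_j\phi_j\ge1$, so the $w_j$ are nonnegative and sum to 1. By (4), $w_j(Ux)>0$ implies $|x-x_j|\le Ch$. Hence $\sum_jw_j(Ux)g_j(Ux)$ is within $Ch^\beta$ of $f(x)$. This sum is the output of a program of bounded length, and Lemma 4 completes the proof. ∎

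### 3.2. Proof of Theorem 2

We first show that a class of small VC dimension cannot adapt to many independent random perturbations.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal S$ be a countable class of Borel sets of VC dimension at most $N$, where $N\ge1$. Let $X_1,\dots,X_n$ be independent random points with $n\ge C_0N$, and let $\mathcal F$ be any sub-$\sigma$-field. With probability at least $1-e^{-n/256}$,*

$$Z:=\sup_{S\in\mathcal S}\Big|\sum_{i=1}^n\big[\mathbb P(X_i\in S\mid\mathcal F)-\mathbb P(X_i\in S)\big]\Big|\le\frac n8 .$$

**Proof.** We use the classical symmetrization argument. Let $(X_i')$ be a copy of $(X_i)$ that is independent of everything else, and put $Z'=\sup_S|\sum_i(\mathbf 1_S(X_i)-\mathbf 1_S(X_i'))|$. Then $Z\le\mathbb E[Z'\mid\mathcal F]$.

Inserting independent random signs in the sum does not change the law of $Z'$. By the Sauer–Shelah lemma, $\mathcal S$ has at most $(2en/N)^N$ traces on the $2n$ points. Jensen's inequality and $\cosh u\le e^{u^2/2}$ give

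$$\mathbb E e^{Z/8}\le2(2en/N)^Ne^{n/128}.$$

Thus $\mathbb P(Z>n/8)\le2(2en/N)^Ne^{-n/128}$. This is at most $e^{-n/256}$ when $n/N$ is large. ∎

**Proof of Theorem 2.** Put $\gamma=m-d$ and $d'=2d-m$. Write points of $\mathbb R^{m+1}$ as

$$(t,u,v,z)\in\mathbb R^{d'}\times\mathbb R^\gamma\times\mathbb R^\gamma\times\mathbb R .$$

We may assume that each $\mathcal G_N$ is countable. Indeed, it has a countable subset that is dense for locally uniform convergence, and (3) passes to uniform limits on $\mathcal M$ by the reverse Fatou lemma.

**Step 1: Force a crossing for every compression.** Let $B^-$ and $B^+$ be the closed balls of radius $10\sqrt{m+1}$ centered at $0$ and $(0,0,0,z_0)$, where $z_0=30\sqrt{m+1}$. Consider the $d$-dimensional discs

$$B^-\cap\{v=0,\ z=0\},\qquad B^+\cap\{u=0,\ z=z_0\}.$$

The lines spanned by $(w,z_0)$, with $w\in(-1,1)^m$, form an open subset of projective space. Finitely many rotations of this subset cover that space. Take the corresponding rotated copies of the pair of balls, and translate them so that all balls are disjoint.

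There is a smooth embedded $d$-sphere $\mathcal M_0$ that meets each ball exactly in its disc. To see this, start with a smooth sphere that has a flat piece. Choose small disjoint balls that are centered in this piece and meet the sphere in flat discs. Orientation-preserving similarities carry these balls and discs to the prescribed ones. By the disc theorem [23, Chapter 8, §3], such maps between finite families of disjoint closed balls extend to a diffeomorphism of $\mathbb R^{m+1}$.

Fix $f\in C_c^\infty(\mathbb R^{m+1})$ equal to $-1$ on every copy of $B^-$ and to $+1$ on every copy of $B^+$.

Every $U\in\mathbb R^{m\times(m+1)}$ has a nonzero kernel. So for each $T(x)=g(Ux)$ there are a copy and a vector $w=(w_0,w_1,w_2)\in(-1,1)^m$ such that, in the coordinates of that copy,

$$T(y,z_0)=T(y-w,0)\qquad(y\in\mathbb R^m). \tag{8}$$

This step is also valid for $m=2d$, when the variable $t$ is absent.

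**Step 2: Perturb both sheets.** Fix a smooth function $\varphi$ that is supported in $(-\frac12,\frac12)^{d'}$ and equals 1 on $[-\frac38,\frac38]^{d'}$. For $j\ge1$ and $\nu\in\mathbb Z^{d'}$, let $\xi_{j,\nu}$ and $\eta_{j,\nu}$ be independent and uniform on $[0,1]^\gamma$. Set $\delta_j=\epsilon j^{-2}2^{-jk}$ and

$$\xi(t)=\sum_{j,\nu}\delta_j\,\xi_{j,\nu}\,\varphi(2^jt-\nu),\qquad\eta(t)=\sum_{j,\nu}\delta_j\,\eta_{j,\nu}\,\varphi(2^jt-\nu).$$

These functions have $C^k$ norm at most $C\epsilon$, as does the sum over any set of levels $j$.

In each ball, choose a smooth cutoff $\chi$ that is supported in its interior and equals 1 on the concentric cube of side 10. Let $\Phi$ be the identity plus $\chi\cdot(0,0,\xi(t),0)$ on each copy of $B^-$, and the identity plus $\chi\cdot(0,\eta(t),0,0)$ on each copy of $B^+$. Elsewhere let $\Phi$ be the identity. Fix $\epsilon\le1$ so small that $\Phi-\mathrm{id}$ and all the sums above have $C^k$ norm at most $1/2$. Then $\Phi$ is a diffeomorphism that preserves each ball. Set $\mathcal M=\Phi(\mathcal M_0)$.

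These manifolds have uniformly bounded volume. A bi-Lipschitz map with Lipschitz derivative preserves positive reach, with a bound depending only on the original reach and the Lipschitz constants [20, Theorem 4.19]. So their reach is uniformly bounded below. By the inverse function theorem, their tangent charts have uniformly bounded derivatives up to order $k$ on a ball of fixed radius. Hence $\mathcal M\in\mathfrak M$ for every outcome, if $\tau$ is small and $V_0,\Lambda$ are large.

In each copy, $\mathcal M$ contains the two sheets

$$\{(t,u,\xi(t),0)\},\qquad\{(t,\eta(t),v,z_0)\},$$

where all coordinates of $t,u,v$ range over $[-5,5]$. The function $f$ is $-1$ on the first sheet and $+1$ on the second.

**Step 3: Place test points near a crossing.** Fix $N$. Let $j\ge1$ be minimal with $n:=2^{jd'}\ge C_1N$, where $C_1\ge C_0$ is chosen below. Put $h=2^{-j}$ and $\delta=\delta_j\le h$. Condition on the coefficients of all levels other than $j$, and let $\xi^\circ,\eta^\circ$ be their contributions. Let $\mathcal F$ be generated by the coefficients of level $j$.

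For a small constant $\epsilon_1$, let $\mathcal W$ be a deterministic $\epsilon_1\delta$-net of $[-1,1]^m$ with at most $C\delta^{-m}\le Cn^C$ points. Fix a copy and a point $\hat w=(\hat w_0,\hat w_1,\hat w_2)\in\mathcal W$. Write $\hat w_0=h(\kappa+\theta)$ with $\kappa\in\mathbb Z^{d'}$ and $\theta\in[-\frac12,\frac12]^{d'}$. For the $n$ indices $\nu\in\{1,\dots,2^j\}^{d'}$, define the disjoint cubes

$$I_\nu=h\big(\nu-\theta/2+[-\tfrac18,\tfrac18]^{d'}\big).$$

For $t\in I_\nu$, both $t/h-\nu$ and $(t+\hat w_0)/h-\nu-\kappa$ lie in $[-\frac38,\frac38]^{d'}$. Therefore

$$\xi(t)=\xi^\circ(t)+\delta\,\xi_{j,\nu},\qquad\eta(t+\hat w_0)=\eta^\circ(t+\hat w_0)+\delta\,\eta_{j,\nu+\kappa}. \tag{9}$$

Take $t_\nu$ uniform on $I_\nu$ and $\zeta_\nu$ uniform on $[0,1]^\gamma$, independent of each other and of all the coefficients. Define points of $\mathcal M$ by

$$X_\nu^-=\big(t_\nu,\ \eta^\circ(t_\nu+\hat w_0)-\hat w_1+\delta\zeta_\nu,\ \xi(t_\nu),\ 0\big),$$

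$$X_\nu^+=\big(t_\nu+\hat w_0,\ \eta(t_\nu+\hat w_0),\ \xi^\circ(t_\nu)+\hat w_2+\delta\zeta_\nu,\ z_0\big).$$

Given $\mathcal F$, these $2n$ points lie on pairwise disjoint pieces of $\mathcal M$. Each piece is a graph over a set of volume $(h/4)^{d'}\delta^\gamma$, and the point is uniform over that set. Its conditional density with respect to the volume of $\mathcal M$ is therefore at most

$$\big((h/4)^{d'}\delta^\gamma\big)^{-1}. \tag{10}$$

Without conditioning on $\mathcal F$, each of the two families $(X_\nu^-)$ and $(X_\nu^+)$ consists of independent points. Let $Y_\nu$ be uniform on

$$\Omega_\nu=\big\{(t,u,v):\ t\in I_\nu,\ \ u+\hat w_1-\eta^\circ(t+\hat w_0)\in[0,\delta]^\gamma,\ \ v-\xi^\circ(t)\in[0,\delta]^\gamma\big\}.$$

By (9), $X_\nu^-$ has the law of $(Y_\nu,0)$, and $X_\nu^+$ has the law of $(Y_\nu+\hat w,z_0)$. Thus averaging over level $j$ spreads both sheets over translates of the same $m$-dimensional set.

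**Step 4: Compare the two sheets.** Suppose that $T$ satisfies (8) in the chosen copy, with $|w-\hat w|\le\epsilon_1\delta$. Then $T(X_\nu^+)$ has the law of $T(Y_\nu+\hat w-w,0)$.

The functions $\xi^\circ$ and $\eta^\circ$ are 1-Lipschitz. So translation by $\hat w-w$ changes each of the three expressions defining $\Omega_\nu$ by at most $2\epsilon_1\delta$. These expressions range over cubes of side at least $\delta/4$. Hence the laws of $Y_\nu$ and $Y_\nu+\hat w-w$ differ by at most $C\epsilon_1$ in total variation. Fix $\epsilon_1$ so that this is at most $1/4$. Then

$$\sum_\nu\big[\mathbb P(T(X_\nu^+)>0)-\mathbb P(T(X_\nu^-)>0)\big]\le n/4. \tag{11}$$

Apply Lemma 5 to the sets $\{T>0\}$, $T\in\mathcal G_N$, for both families of points, every copy and every $\hat w\in\mathcal W$. The probability that any of these applications fails is at most $Cn^Ce^{-n/256}$. This bound does not depend on the other levels, so it also holds without conditioning on them. Since $n\ge C_1N$, its sum over $N\ge2$ is less than 1 when $C_1$ is large. Fix an outcome for which no application fails.

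Now let $T\in\mathcal G_N$. Choose the copy and $w$ from (8), and a nearest point $\hat w\in\mathcal W$. Lemma 5 and (11) give

$$\sum_\nu\big[\mathbb P(T(X_\nu^+)\le0\mid\mathcal F)+\mathbb P(T(X_\nu^-)>0\mid\mathcal F)\big]\ \ge\ n-\frac n4-\frac n8-\frac n8=\frac n2 .$$

Each event on the left implies $|T-f|\ge1$ at the test point. By (10),

$$\operatorname{vol}\{x\in\mathcal M:|T(x)-f(x)|\ge1\}\ge\frac n2\,(h/4)^{d'}\delta^\gamma=\tfrac12\,4^{-d'}\delta_j^\gamma .$$

Since $2^j\le CN^{1/d'}$, this proves (3).

For a single $N$, keep only the level $j$ and take $\delta_j=\epsilon2^{-jk}$. The same argument gives a $C^\infty$ sphere and no logarithm. ∎

### 3.3. Proof of Theorem 1(ii)

**Lemma 6.** *On $\mathbb R^D$ with $D\le m+1$, we have $\operatorname{VCdim}\mathcal T(m,L,l)\le C(L+l)L(L+\log l)$.*

**Proof.** We follow the method of [17]. Fix the number of tokens. The network has $W\le C(L+l)$ parameters and $3L$ ReLU layers, each with at most $5l^2$ units.

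Fix $n\ge W$ inputs. Once the signs in all earlier layers are specified, the arguments of the next layer are polynomials in the parameters. The same holds for the output. A block raises the degree from $q$ to at most $3q+6$, so all degrees are at most $4\cdot3^L$.

Any $s\ge W$ polynomials of degree at most $q$ in $W$ variables have at most $2(2esq/W)^W$ positivity patterns [17, Lemma 17]. Apply this bound to each layer and to the output, and sum over the possible numbers of tokens. If the inputs are shattered, then

$$2^n\le l\,\big(Cl^23^Ln/W\big)^{W(3L+1)}.$$

Thus $n/W\le CL(L+\log l+\log(n/W))$, which implies $n/W\le CL(L+\log l)$. ∎

**Proof of Theorem 1(ii).** Let $N\ge2$ be the bound of Lemma 6, rounded up. Four lower bounds together cover all cases.

**Bound 1: $m\le d$.** Let $\mathcal M$ be the unit sphere in $\mathbb R^{d+1}$. Choose $f\in\mathcal H(\beta,\mathcal M)$ whose strict local maxima are exactly the standard basis vectors, with distinct values there. No reflection preserves $f$. Every $T$ is invariant under the reflection $R_e$ in the hyperplane $e^\perp$, for a unit vector $e\in\ker U$. By compactness,

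$$\|T-f\|_{L^p}\ge\tfrac12\min_{|e|=1}\|f-f\circ R_e\|_{L^p}>0 .$$

**Bound 2: $d<m\le2d$ and $p=\infty$.** Use $\mathcal M_0$ and $f$ from Step 1 of Section 3.2. The points $(0,-w_1,0,0)$ and $(w_0,0,w_2,z_0)$ lie on $\mathcal M_0$. By (8), $T$ takes the same value at both, while $f$ takes the values $-1$ and $+1$. A fixed multiple $cf$ lies in $\mathcal H(\beta,\mathcal M_0)$, and it has uniform error at least $c$.

**Bound 3: $m>d$ and any $p$.** Take a smooth sphere in $\mathbb R^{d+1}$ that contains a flat unit $d$-cube. Let $n=\lceil C_1N\rceil$ with $C_1$ large. In the cube, place $2n$ disjoint smooth bumps of width $h\asymp n^{-1/d}$, each constant on a cube of side $h/2$. Group them in pairs. In each pair, assign the heights $ch^\beta$ and $-ch^\beta$ in random order, independently of the other pairs. Their sum $f$ lies in $\mathcal H(\beta,\mathcal M)$ if $c$ is small.

Let $X_i^\pm$ be uniform on the cube of constancy of the positive or negative bump in pair $i$. These two points have the same unconditional law. Apply Lemma 5 to both families, with $\mathcal F$ generated by the heights, and to a countable dense subclass of the networks. For some choice of heights, every network in this subclass satisfies

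$$\sum_i\big[\mathbb P(T(X_i^+)\le0\mid\mathcal F)+\mathbb P(T(X_i^-)>0\mid\mathcal F)\big]\ge3n/4 .$$

So $|T-f|\ge ch^\beta$ on a set of volume at least $c$. By density, $\mathcal E_p\ge cN^{-\beta/d}$.

**Bound 4: $d<m<2d$ and $p<\infty$.** The spheres of Section 3.2 have uniformly bounded charts. Hence there is $c_1>0$ such that the function $f$ of Theorem 2 satisfies $c_1f\in\mathcal H(\beta,\mathcal M)$ on all of them. Apply the last assertion of Theorem 2 to the compressive class $\{T/c_1:T\in\mathcal T(m,L,l)\}$. This gives

$$\mathcal E_p\ge c\,N^{-\frac{k(m-d)}{p(2d-m)}} .$$

In every case, these bounds give $\mathcal E_p\ge cN^{-\sigma}$. All the manifolds used are $C^\infty$ spheres whose geometric bounds depend only on $d$ and $k$. ∎

## 4. Conclusions

For $\beta<k$ and sufficiently loose geometric bounds, we have determined the worst-case approximation exponent of the transformer model of [1] at fixed, sufficiently large depth, for every compression dimension and every $L^p$ norm. The nearly isometric embedding can be replaced by $2d+1$ linear coordinates for uniform approximation. For Lipschitz targets in mean square, $d+1$ coordinates suffice. Between these values, the rate depends on the cost of separating crossing sheets, and this cost can dominate even for a fixed smooth target.

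The upper and lower bounds differ by a power of $\log l$ at fixed depth, and we have not determined the exact dependence on growing depth. The construction uses large weights and assumes that the inputs lie exactly on the manifold. The rates with bounded weights, with noisy inputs, or with targets smoother than the manifold are not addressed here.
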